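# Less Is More in a Changing World: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker with $K$ memory states observes noisy binary signals of a persistent two-state Markov chain and must guess its state at a geometric time. The chain and the signals are symmetric, the indifference belief exceeds one half, and the prior lies between one half and that belief. Chatterjee, Guryev and Hu (2022) showed that following the latest signal remains optimal among $K$-state stochastic automata when the signals are slightly too weak for this rule to be Bayes-optimal. We give a short, self-contained proof, based on a single averaging inequality that bounds the beliefs of all $K$-state automata at once. The resulting range of signal precisions does not depend on the stopping probability. The same method proves their result on ignoring rare regime changes when the prior is at least the indifference belief.

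## 1 Introduction

This paper concerns a decision-maker who tracks a changing state of the world, $H$ or $L$, with a finite automaton. She sees one signal, $h$ or $\ell$, in each period and has to act at a random date. One rule open to her is the *availability heuristic*: act on the latest signal and forget the rest. In the symmetric model of Section 3, this rule is Bayes-optimal when the precision $\mu$ of the signals is at least a threshold $\mu^*$.

We take the main theorem of Chatterjee, Guryev and Hu (2022), henceforth CGH, to be their Theorem 3.1, which describes what happens just below that threshold. Fix any memory size $K\ge2$ and a prior between one half and the indifference belief. For $\mu$ slightly below $\mu^*$, no deterministic automaton with $K$ states attains the Bayesian payoff. Yet the two-state heuristic is optimal among all automata with $K$ states, including those that randomize.

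CGH prove the first assertion with the Myhill–Nerode theorem. For the second, they derive multiself consistency conditions by differentiating a sum over paths. They then treat automata far from the heuristic separately from those near it, and use a contraction argument for automata that replicate its states.

Our proof needs none of these steps. We show that no automaton with $K$ states, optimal or not, can hold a belief too close to the most pessimistic Bayesian belief. For $\mu$ near $\mu^*$, the latest signal therefore outweighs anything the automaton can have remembered. This is the second assertion. The first follows from it, because the heuristic is not Bayes-optimal below $\mu^*$.

The proof also gives an explicit sufficient condition that does not involve the stopping probability. Hence the heuristic is also optimal among $K$-state automata under the limit-of-means criterion, a case that CGH exclude. Section 4 applies the method to their other less-is-more result, Theorem 4.1 (1). We neither use nor reprove their necessary conditions for optimality (Theorem 2.1) or their calculation of optimal two-state randomization (Theorem 4.1 (2)).

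### Related literature

Our argument descends from Hellman and Cover (1970). For a fixed state of the world, they order memory states by likelihood ratio and compare probability flows across a cut, which bounds what $K$ states can learn. Berg, Ordentlich and Shayevitz (2024) survey this method. The geometric decision time and the beliefs attached to memory states come from Wilson (2014), who builds on Piccione and Rubinstein (1997). Monte and Said (2014) identify changing environments in which two memory states suffice, and show that an extra state need not have positive value. Bounding an automaton's payoff by what can be inferred from its memory and its current signal is a standard device; see, for example, Kutay, Eryilmaz and Shroff (2026).

From CGH we take the model, the fixed points of Bayesian updating, the threshold $\mu^*$, and the use of long runs of $\ell$-signals. They also observe that finite memory keeps beliefs away from the fixed points, and they use this for replicas of the heuristic in their local analysis. Our contribution is a bound that is uniform over all automata of a given size and all stopping probabilities. This uniformity is what makes the local analysis unnecessary.

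## 2 Framework

The state of the world $\theta_t\in\{H,L\}$, $t=0,1,\dots$, is a Markov chain with $\mathbb P(\theta_0=H)=p_0$. State $\theta$ persists with probability $\Delta^\theta$. In each period $t\ge1$ a signal $x_t\in\{h,\ell\}$ is drawn, with probabilities $\mu^{\theta_t}_x$ that depend only on the current state. The decision is taken at an independent time $\tau$, where
$$\mathbb P(\tau=t)=\eta(1-\eta)^t,\qquad \eta\in(0,1).$$

Action $a^\theta$ pays $u^\theta>0$ if $\theta_\tau=\theta$, and zero otherwise. Write $\xi(p)=p/(1-p)$ and $\xi^*=u^L/u^H$, and define the indifference belief $p^*$ by $\xi(p^*)=\xi^*$. At a belief $p$ on $H$, action $a^H$ is strictly better if $p>p^*$, and $a^L$ is strictly better if $p<p^*$. The *unconstrained optimum* is the highest payoff among all rules that map signal histories to actions.

Let $T_x(p)$ be the Bayesian posterior obtained from $p$ after one transition and the signal $x$:
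$$\xi(T_x(p))=\frac{\mu^H_x}{\mu^L_x}\cdot\frac{\Delta^Hp+(1-\Delta^L)(1-p)}{(1-\Delta^H)p+\Delta^L(1-p)}.\tag{1}$$

### Finite automata and beliefs

An automaton $M=\langle Q,\sigma,d,q^o\rangle$ has a finite set $Q$ of memory states. It starts at $q_0=q^o$, draws $q_t$ from the distribution $\sigma(q_{t-1},x_t)$, and takes the action $d(q_\tau)$. Its expected payoff is $V(M)$. The set of automata with $|Q|\le K$ is $\mathcal M_K$.

We discard memory states that are never visited. The belief at a memory state $q$ is
$$p(q)=\mathbb P(\theta_\tau=H\mid q_\tau=q).$$
Let $Z$ record the last step: $Z=(q_{\tau-1},x_\tau)$ if $\tau\ge1$, and $Z=\varnothing$ if $\tau=0$. Define the *arrival belief*
$$Y=\begin{cases}T_{x_\tau}(p(q_{\tau-1}))&\text{if }\tau\ge1,\\ p_0&\text{if }\tau=0.\end{cases}$$

**Lemma 2.1.** *For every automaton:*

1. *$p(q)$ is a weighted average of the Bayesian posteriors of the signal histories that can lead to $q$.*
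2. *$\mathbb P(\theta_\tau=H\mid Z,q_\tau)=Y$.*

Thus the belief at a memory state is the average of the beliefs with which the automaton arrives there. All proofs are in the Appendix.

## 3 Recency bias

Throughout this section, as in Theorem 3.1 of CGH,
$$\Delta^H=\Delta^L=\nu\in(\tfrac12,1),\qquad \mu^H_h=\mu^L_\ell=\mu>\tfrac12,\qquad \xi^*>1.\tag{2}$$
The availability heuristic $M_2^a$ has two states, $q_H$ and $q_L$, with actions $a^H$ and $a^L$. It starts at $q_L$, and it moves to $q_H$ after every $h$ and to $q_L$ after every $\ell$.

We first record the Bayesian benchmark, which defines $\mu^*$.

**Lemma 3.1.** *Assume (2) and $\mu<1$.*

1. *$T_\ell$ has a unique fixed point $\bar p_\ell$. It lies in $(0,\frac12)$ and is continuous in $\mu$, and $\bar p_\ell<T_\ell(p)<p$ for $p>\bar p_\ell$. Both $T_h$ and $T_\ell$ are strictly increasing and map $I=[\bar p_\ell,1-\bar p_\ell]$ into itself.*
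2. *There is $\mu^*\in(\frac12,1)$ such that $T_h(\bar p_\ell)-p^*$ has the sign of $\mu-\mu^*$.*

**Theorem 3.1.** *Assume (2) and $\xi(p_0)\in[1,\xi^*]$, and let $K\ge2$. There is $\tilde\mu\in(\frac12,\mu^*)$, depending only on $K$, $\nu$ and $\xi^*$, with the following properties.*

1. *For $\mu\in[\tilde\mu,\mu^*)$, no automaton in $\mathcal M_K$, deterministic or stochastic, attains the unconstrained optimum.*
2. *For $\mu\in[\tilde\mu,1]$, $M_2^a$ is optimal in $\mathcal M_K$. Every optimal automaton takes the same action as $M_2^a$ with probability one, except that the action at date $0$ is arbitrary when $p_0=p^*$.*

This contains Theorem 3.1 of CGH, with their two thresholds $\mu_K$ and $\tilde\mu$ taken to be equal.

A Bayesian can come arbitrarily close to the belief $\bar p_\ell$ by seeing a long run of $\ell$-signals. The key to the theorem is that an automaton of given size cannot. For $\mu<1$, define
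$$b_0=\tfrac12,\qquad b_{j+1}=\mu\,\bar p_\ell+(1-\mu)\,T_\ell(b_j).\tag{3}$$
By Lemma 3.1 (1), the sequence is decreasing, and each $b_j$ is continuous in $\mu$ and strictly above $\bar p_\ell$.

**Lemma 3.2.** *Assume (2), $\mu<1$, $T_h(\bar p_\ell)\ge\frac12$ and $p_0\in[\frac12,1-\bar p_\ell]$. Then every memory state $q$ of every $M\in\mathcal M_K$ satisfies*
$$b_K\le p(q)\le1-\bar p_\ell.$$

To see why, consider the memory states with beliefs below $b_j$. At most a fraction $\mu$ of the arrivals at this set come from within it on an $\ell$-signal. Every other arrival brings a belief of at least $T_\ell(b_j)$. So some state in the set has a belief of at least $b_{j+1}$. Each step down the sequence (3) thus uses up a memory state.

It follows that $M_2^a$ is optimal in $\mathcal M_K$ whenever
$$T_h(\bar p_\ell)>\tfrac12\qquad\text{and}\qquad T_h(b_K)>p^*.\tag{4}$$
We do not claim that (4) is necessary. Since it does not involve $\eta$, we may let $\eta$ tend to zero.

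**Corollary 3.1.** *Under the assumptions of Theorem 3.1, for $\mu\in[\tilde\mu,1]$, $M_2^a$ also maximizes over $\mathcal M_K$ the long-run average of the expected payoffs from acting at dates $0,1,2,\dots$*

## 4 Ignoring regime change

The same counting applies to the model of regime change that CGH adapt from Shiryaev (1978):
$$\Delta^H=1,\qquad\Delta^L=\nu,\qquad\mu^H_h=1,\qquad\mu^L_\ell=\mu\in(0,1).\tag{5}$$
Here $H$ is absorbing, and an $\ell$-signal reveals that the current state is $L$. The two-state automaton $M_2^b$ takes $a^H$ until the first $\ell$-signal and $a^L$ from then on.

**Theorem 4.1.** *Assume (5) and $\xi(p_0)\ge\xi^*$, and let $K\ge2$. Then $M_2^b$ is optimal in $\mathcal M_K$ whenever*
$$1-\nu\le\frac{p^*\,[\eta(1-\mu)]^K}{2K}.\tag{6}$$

This is the optimality statement in Theorem 4.1 (1) of CGH, with an explicit threshold. Under (6), an automaton that has seen an $\ell$-signal has too few states to rebuild a belief above $p^*$.

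## 5 Conclusion

The two less-is-more results have the same source. In each environment, departing from the simple rule pays only at beliefs that no automaton with $K$ states can reach. Averaging over sets of memory states shows this directly, without describing how an optimal automaton updates.

## 6 Appendix: Proofs

### Proof of Lemma 2.1

Given the history $(x_1,\dots,x_\tau)$, the state $q_\tau$ depends only on the automaton's own randomization, so it is independent of $\theta_\tau$. Averaging over histories gives part (1).

Since $\mathbb P(\tau=t+1)=(1-\eta)\mathbb P(\tau=t)$, we have
$$\mathbb P(\tau\ge1,\ q_{\tau-1}=q,\ \theta_{\tau-1}=\theta)=(1-\eta)\,\mathbb P(q_\tau=q,\ \theta_\tau=\theta).\tag{7}$$
So, given $\tau\ge1$ and $q_{\tau-1}=q$, the probability that $\theta_{\tau-1}=H$ is $p(q)$. Bayes' rule then gives $\mathbb P(\theta_\tau=H\mid Z)=Y$, which also holds when $\tau=0$. Given $Z$, the draw of $q_\tau$ is independent of $\theta_\tau$. This gives part (2). □

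### Proof of Lemma 3.1

**Part (1).** Put $\lambda=\mu/(1-\mu)>1$, $\kappa=\nu/(1-\nu)>1$ and $r=\xi(p)$. Equation (1) becomes
$$\xi(T_\ell(p))=\frac1\lambda\cdot\frac{\kappa r+1}{r+\kappa},\qquad \xi(T_h(p))=\lambda^2\,\xi(T_\ell(p)).$$
Both maps are strictly increasing, $T_\ell<T_h$, and $T_h(1-p)=1-T_\ell(p)$. The difference $p-T_\ell(p)$ has the sign of
$$g(r)=\lambda r^2+\kappa(\lambda-1)r-1.$$
This quadratic is increasing on $[0,\infty)$, with $g(0)<0<g(1)$, which gives the claims about $\bar p_\ell$. For $p\in I$ and either signal $x$,
$$\bar p_\ell=T_\ell(\bar p_\ell)\le T_x(p)\le T_h(1-\bar p_\ell)=1-\bar p_\ell.$$

**Part (2).** We have $\xi(T_h(\bar p_\ell))=\lambda^2\xi(\bar p_\ell)$. Hence $T_h(\bar p_\ell)-p^*$ has the sign of
$$-\frac{\lambda^2}{\lambda-1}\,g\!\left(\frac{\xi^*}{\lambda^2}\right)=\lambda+1+\frac1\lambda-\frac{(\xi^*)^2-1}{\lambda(\lambda-1)}-\kappa\xi^*.$$
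As $\lambda$ runs over $(1,\infty)$, the right side increases strictly from $-\infty$ to $\infty$. □

### Proof of Lemma 3.2

By Lemmas 2.1 (1) and 3.1 (1), every $p(q)$ and every value of $Y$ lies in $I$. Let $B_j=\{q:p(q)<b_j\}$, so that $B_0\supseteq B_1\supseteq\cdots$. We show that $B_{j+1}\ne B_j$ whenever $B_j$ is nonempty. Since $|B_0|\le K$, this makes $B_K$ empty, as required.

Suppose that $B_j$ is nonempty, and consider the event
$$S=\{\tau\ge1,\ q_{\tau-1}\in B_j,\ x_\tau=\ell\}.$$
The signal $\ell$ has probability at most $\mu$ in either state of the world. So (7) gives $\mathbb P(S)\le\mu\,\mathbb P(q_\tau\in B_j)$, and hence $\mathbb P(S\mid q_\tau\in B_j)\le\mu$.

On $S$ we have $Y\ge\bar p_\ell$. Outside $S$ we have the better bound $Y\ge T_\ell(b_j)$, because $T_\ell(b_j)<\frac12$ and one of three cases holds:

- $\tau=0$, and then $Y=p_0\ge\frac12$;
- $x_\tau=h$, and then $Y\ge T_h(\bar p_\ell)\ge\frac12$;
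- $x_\tau=\ell$ and $p(q_{\tau-1})\ge b_j$, and then $Y\ge T_\ell(b_j)$.

By Lemma 2.1 (2),
$$\mathbb P(\theta_\tau=H\mid q_\tau\in B_j)=\mathbb E[Y\mid q_\tau\in B_j]\ge\mu\,\bar p_\ell+(1-\mu)\,T_\ell(b_j)=b_{j+1}.$$
The left side is a weighted average of the beliefs $p(q)$ over $q\in B_j$. So some state of $B_j$ lies outside $B_{j+1}$. □

### Proof of Theorem 3.1

For $\mu\in[\mu^*,1)$ we have $T_h(b_K)>T_h(\bar p_\ell)\ge p^*>\frac12$, so (4) holds. By continuity it holds on $[\tilde\mu,1)$ for some $\tilde\mu\in(\frac12,\mu^*)$. This choice depends only on $K$, $\nu$ and $\xi^*$.

**Part (2).** If $\mu=1$, the latest signal reveals the state and the claim is immediate. Let $\mu\in[\tilde\mu,1)$ and $M\in\mathcal M_K$. Lemma 3.2 applies, since
$$\tfrac12\le p_0\le p^*<T_h(b_K)\le1-\bar p_\ell.$$
Together with (4), it gives, for every memory state $q$,
$$T_h(p(q))\ge T_h(b_K)>p^*,\qquad T_\ell(p(q))\le T_\ell(1-\bar p_\ell)=1-T_h(\bar p_\ell)<p^*.$$
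So $Y>p^*$ when $x_\tau=h$, $Y<p^*$ when $x_\tau=\ell$, and $Y=p_0\le p^*$ when $\tau=0$.

Run $M$ and $M_2^a$ on the same signals. Both of their actions are functions of the pair $(Z,q_\tau)$ generated by $M$. Conditional on this pair, the probability of $H$ is $Y$, by Lemma 2.1 (2). The action of $M_2^a$ is therefore a best one, and it is the only best one unless $\tau=0$ and $p_0=p^*$. Taking expectations gives $V(M)\le V(M_2^a)$, with equality only if the two actions agree almost surely outside that tie.

**Part (1).** Let $\mu\in[\tilde\mu,\mu^*)$. By Lemma 3.1, the iterates $T_\ell^n(p_0)$ decrease to $\bar p_\ell$, and $T_h(\bar p_\ell)<p^*$. So $T_h(T_\ell^n(p_0))<p^*$ for some $n$. With positive probability, the decision is taken after exactly $n$ signals $\ell$ followed by one $h$. There $a^L$ is strictly better, while $M_2^a$ takes $a^H$. Thus $M_2^a$ falls short of the unconstrained optimum, and by part (2) so does every automaton in $\mathcal M_K$. □

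### Proof of Corollary 3.1

The pair $(\theta_t,q_t)$ is a finite Markov chain, so its expected payoffs have a Cesàro limit. Cesàro convergence implies Abel convergence to the same value, so this limit equals $\lim_{\eta\to0}V(M)$. Since $\tilde\mu$ does not depend on $\eta$, we may let $\eta\to0$ in $V(M)\le V(M_2^a)$. □

### Proof of Theorem 4.1

Put $\varepsilon=1-\nu$. By (1),
$$p\le T_h(p)=\frac{1-\nu(1-p)}{1-\mu\nu(1-p)}\le\frac{p+\varepsilon}{1-\mu}.\tag{8}$$
Given $M\in\mathcal M_K$, add to its memory a flag that is raised permanently by the first $\ell$-signal and does not affect its actions. We work with this enlarged automaton, which has at most $K$ flagged states. An unflagged state is reached only through $h$-signals, so its belief is at least $p_0\ge p^*$, by (8) and Lemma 2.1 (1).

Define the nondecreasing sequence
$$c_0=0,\qquad c_{j+1}=\frac{c_j+2\varepsilon}{\eta(1-\mu)},$$
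and let $C_j$ be the set of flagged states with $p(q)>c_j$. Suppose that $C_j$ is nonempty, and put
$$m=\mathbb P(q_\tau\in C_j),\qquad m_H=\mathbb P(q_\tau\in C_j,\ \theta_\tau=H).$$
On the event that defines $m_H$, we have $\tau\ge1$ and $x_\tau=h$, so $q_{\tau-1}$ is flagged too. Split this event in two.

- The part with $q_{\tau-1}\in C_j$ has probability at most $(1-\eta)m_H+\varepsilon m$, by (7).
- The part with $q_{\tau-1}\notin C_j$ has probability at most $m(c_j+\varepsilon)/(1-\mu)$, by (8) and Lemma 2.1 (2).

Adding the two bounds and rearranging gives $m_H/m\le c_{j+1}$. Since $m_H/m$ is the average belief on $C_j$, the set $C_{j+1}$ is a proper subset of $C_j$. Hence $C_K$ is empty, and by (6) every flagged state satisfies
$$p(q)\le c_K\le\frac{2K\varepsilon}{[\eta(1-\mu)]^K}\le p^*.$$
Changing the actions to $a^H$ at unflagged states and $a^L$ at flagged states therefore cannot lower the payoff. The resulting automaton acts exactly as $M_2^b$ does. □
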